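# Fine-Tuning Behavior Identifies the Representation with Three or More Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised predictor does not determine its representation, because information that the head ignores can be appended without changing any prediction. This paper asks whether such information can also stay hidden when training continues. The model is an unknown smooth encoder followed by a linear head. It is fine-tuned end to end by gradient descent, and only its predictions are observed. With at least three classes, or two regression outputs, these observations determine the representation up to a linear isometry. No assumption is made on architecture, width, or genericity. For $p$ encoder parameters and $k\ge2$ independent scores, runs of $\Theta(1+p/k)$ steps are necessary and sufficient. For models of any size with bounded head and curvature, $T$ steps determine squared representation distances to within $\Theta(T^{-2})$. Identification fails completely if there are only two classes, if the number of steps is fixed, or if gradient descent is replaced by gradient flow. In each of these cases, the only representation properties identifiable over all models are the constant ones.

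**Keywords:** representation learning, identifiability, fine-tuning, predictor fibers, gradient flow

## 1 Introduction

A trained network can be studied through the predictions it makes, and also through the way those predictions change under further training. Both are supervised, input–output observations. Neither requires access to weights or activations.

Sevetlidis (2026) analyzed the first kind of observation for factorized predictors $f=c\circ h$. A property of $h$ can be inferred from $f$ only if it is constant on the fibers of $(h,c)\mapsto c\circ h$. The predictor-preserving augmentation
$$
h^q(x)=(h(x),q(x)),\qquad c^q(u,v)=c(u)
$$
shows that minimality, invariance, and nuisance information all fail this test.

That witness is fragile. If the head is linear and trainable, one gradient step can give $q$ a nonzero weight and separate the two models. This suggests a question: *is there an augmentation that preserves the predictor after every possible fine-tuning run?*

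If only the head were trained, one step would reveal the Gram kernel $G_h(x,x')=\langle h(x),h(x')\rangle$. Under end-to-end training of $f=Wh_\theta$, the first-order response is instead the tangent kernel
$$
G_h(x,x')\,I+W\,D_\theta h_\theta(x)\,D_\theta h_\theta(x')^\top W^\top .
$$
The first term describes what the representation contains. The second describes what the encoder could learn. An observer sees only the sum, and with the encoder unknown it is unclear whether any experiment separates the terms.

There are three contributions. **First**, the terms can be separated whenever the model has two independent scores. The Hessian of one score annihilates the head part of the other score's gradient, and its range contains the encoder part. The relevant Hessian moments can be read from predictions. Consequently, the properties identifiable from fine-tuning behavior are exactly the functions of $G_h$ (Theorem 3.6). **Second**, the required number of steps and the accuracy available from shorter runs are determined up to absolute constants (Corollary 4.4). **Third**, two classes, a fixed horizon, or continuous time each reduce the identifiable properties to the constants (Corollary 4.6). In particular, every model has a twin that behaves identically under all gradient flows and whose representation is just its rescaled output.

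Section 2 reviews related work. Section 3 proves the positive results, and Section 4 constructs the matching witnesses. Sections 5 and 6 discuss scope and conclude.

## 2 Background and Related Work

The gap between function and representation persists in standard architectures. Braun et al. (2025), for linear networks, and Theiss et al. (2026), for nonlinear networks with one hidden layer, describe how the Gram kernel varies among implementations of one function. They restore uniqueness by selecting a minimum-norm implementation. The result here concerns the implementation actually present, however it was selected.

Positive results from predictions alone need either many outputs or a known architecture. Roeder et al. (2021) identify the penultimate representation up to an invertible linear map under a diversity condition, which requires more classes than representation coordinates. Nelson et al. (2026) and Lee and Kondor (2026) give recent results under related nondegeneracy conditions. Last-layer extraction likewise uses a vocabulary larger than the hidden dimension (Carlini et al., 2024). Weight-recovery theorems assume a specified activation and generic parameters (Fefferman, 1994; Rolnick and Kording, 2020). The present paper uses a richer observation and removes both kinds of assumption. Three classes suffice at every width and every smooth checkpoint.

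Training has been used as a measurement before. Casper et al. (2024) advocate fine-tuning access for audits, and Kane et al. (2026) use learning dynamics to detect hidden behaviors empirically. Closest in viewpoint, Wang (2026) treats continued training as a controlled experiment that separates learners which look alike at present. The question of which representation properties all such experiments determine, for an unknown encoder, appears not to have been posed.

Responses to gradient flow are described by the neural tangent kernel and its hierarchy (Jacot et al., 2018; Huang and Yau, 2020). In control theory, gradient systems with the same input–output behavior need not be isometric (Basto Gonçalves, 1981; see Cortés et al., 2005). Theorem 4.5 exhibits an ambiguity of this kind for every model with a linear head. Its proof borrows two ideas: the use of Nash embedding to realize prescribed training dynamics (Li et al., 2022), and conservation laws of balancedness type (Du et al., 2018). Finite steps are known to break such laws (Kunin et al., 2021).

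The remaining tools are classical. Composing a perturbed step with an inverse step is standard in discrete-time control (Jakubczyk and Sontag, 1990). Bounding an atom of a spectral measure through its moments belongs to Gaussian quadrature (Golub and Meurant, 2010), and the Chebyshev estimates parallel those for linear operator equations (Nemirovski, 1992).

## 3 Theory

The argument has three parts. Labels allow the observer to steer training. A splitting identity locates the representation inside a gradient. Repeated steps reveal enough about a Hessian to evaluate that splitting.

### 3.1 Trainable factorizations and training equivalence

Let $\mathcal X$ be a set of inputs. Scores lie in a Euclidean space $E$ of dimension $k\ge1$. Two tasks are treated together.

- **Regression.** Here $E=\mathbb R^k$ and $\ell(o,y)=\frac12\|o-y\|^2$.
- **Classification with $k+1$ classes.** Here $E=\{o\in\mathbb R^{k+1}:\sum_i o_i=0\}$ and $\ell(o,y)=-\log\operatorname{softmax}(o)_y$.

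In classification, observing class probabilities is equivalent to observing scores in $E$. The component of a softmax head along the all-ones vector affects no loss and receives no gradient, so it is omitted.

**Definition 1 (Model).** A *model* consists of an open set $\Theta\subseteq\mathbb R^p$, encoders $h_\theta:\mathcal X\to\mathbb R^d$ with $\theta\mapsto h_\theta(x)$ of class $C^\infty$ for each $x$, and a checkpoint $s_0=(W_0,\theta_0)$. A *state* is a pair $s=(W,\theta)$ with $W:\mathbb R^d\to E$ linear and $\theta\in\Theta$. Its predictor is $f_s=Wh_\theta$. The *representation* of the model is $h=h_{\theta_0}$.

The dimensions $p$ and $d$ may differ between models, and $p=0$ describes a frozen encoder. States carry the Euclidean inner product, which is the Frobenius product on $W$. The norms of $W_0$ and of Hessians below are operator norms.

A *batch* $\beta$ is a finitely supported probability distribution on labeled examples. With a fixed learning rate $\eta>0$, a training step is
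$$
s\longmapsto s-\eta\,\nabla_s\,\mathbb E_{(x,y)\sim\beta}\,\ell(f_s(x),y).
$$

**Definition 2 (Training equivalence).** Two models are *$T$-equivalent* if they have the same predictor after every sequence of at most $T$ batches along which both remain in their domains. They are *training-equivalent* if this holds for all $T$. They are *flow-equivalent* if, under every piecewise constant schedule of batches, their gradient flows have the same predictor for as long as both exist.

By continuity in the batch weights, the definition is unchanged if batches are ordinary finite lists with repetition. The case $T=0$ is equality of predictors.

**Definition 3 (Identifiability).** A representation property $\mathcal P(h)$ is *identifiable* under one of these relations if related models always give it the same value.

Two representations have the same Gram kernel exactly when $\tilde h=Qh$ for a linear isometry $Q$ between the spans of their images. This turns out to be the only ambiguity left by training.

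### 3.2 Batches as pushes

A *push* is a finitely supported map $u:\mathcal X\to E$, acting on states by
$$
s\longmapsto s+\nabla_s\sum_x\langle u(x),f_s(x)\rangle .
$$

**Proposition 3.1 (Batches and pushes).**

1. If two models have the same predictor after every sequence of at most $T$ pushes, they are $T$-equivalent.
2. If two models are $T$-equivalent and $S\subseteq\mathcal X$ is finite, they have the same predictor after every sequence of at most $T$ sufficiently small pushes supported in $S$.
3. Frozen encoders with zero heads and equal Gram kernels are training-equivalent and flow-equivalent.

*Proof.* A step on $\beta$ is the push
$$
u(x)=-\eta\sum_y\beta(x,y)\,\nabla_o\ell(f_s(x),y).\tag{1}
$$
This depends on the state only through its predictor, so (1) implies the first claim by induction.

For the second claim, give each $x\in S$ mass $1/|S|$. In regression, assign it the label $f_s(x)+|S|u(x)/\eta$. In classification, assign it the label distribution $\operatorname{softmax}(f_s(x))+|S|u(x)/\eta$. This is a probability vector when $u$ is small and $s$ is near $s_0$. By (1), the batch realizes $u$. It depends only on $u$ and the current predictor, so by induction the same batches realize the same pushes in both models.

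For a frozen encoder, a push changes $f(x')$ by $\sum_xG_h(x,x')u(x)$. Hence both the discrete and the continuous dynamics of the predictor depend only on $G_h$. This proves the third claim. ∎

### 3.3 The kernel splitting

Fix a finitely supported $\alpha:\mathcal X\to\mathbb R$, and put
$$
z(\theta)=\sum_x\alpha(x)h_\theta(x),\qquad z=z(\theta_0).
$$
The goal is to recover $\|z\|^2$. The main cases are $z=h(x)\pm h(x')$. For $a\in E$, define
$$
\phi_a(s)=\sum_x\alpha(x)\langle a,f_s(x)\rangle=\langle a,Wz(\theta)\rangle,\qquad
g_a=\nabla\phi_a(s_0),\qquad H_a=\nabla^2\phi_a(s_0).
$$
The value of $\phi_a$ is observable. The vector $g_a$ and the matrix $H_a$ are not.

**Proposition 3.2 (Kernel splitting).** Let $\|a\|=1$ and $b\perp a$. Then
$$
g_b=(bz^\top,0)+H_a\,(ab^\top W_0,\,0),\qquad H_a\,(bz^\top,0)=0.\tag{2}
$$
Thus the orthogonal projection of $g_b$ onto $\ker H_a$ is $(bz^\top,0)$, which has norm $\|b\|\|z\|$. Moreover, $\operatorname{rank}H_a\le2p$.

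*Proof.* Let $J=Dz(\theta_0)$. For every $W$,
$$
\nabla\phi_a(W,\theta_0)=(az^\top,\;J^\top W^\top a).
$$
Differentiating in a head direction $M$ gives $H_a(M,0)=(0,J^\top M^\top a)$. For $M=bz^\top$ this vanishes. For $M=ab^\top W_0$ it equals $(0,J^\top W_0^\top b)$, the encoder part of $g_b$. This proves (2).

The projection statement follows because the range of a symmetric matrix is orthogonal to its kernel. Finally, the head–head block of $H_a$ is zero, so all its nonzero entries lie in $p$ rows or $p$ columns. ∎

**Example 1.** Take one input, $h_\theta=\theta\in\mathbb R$, and scores $(w_1\theta,w_2\theta)$. In coordinates $(w_1,w_2,\theta)$, the gradient of the second score is $(0,\theta,w_2)$. The Hessian of the first score has the $w_2$-axis as its kernel. The projection is $(0,\theta,0)$.

### 3.4 Observing Hessian moments

The push $u(x)=\alpha(x)a$ acts by $\Phi_a(s)=s+\nabla\phi_a(s)$. Composing such maps mixes Hessians with higher derivatives of the unknown encoder. Those terms would cancel if a step could be undone exactly. The next proof simulates an inverse step by a finite difference of forward steps.

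**Proposition 3.3 (Moments from predictions).** For $a,b,b'\in E$, $n\ge0$, and small $t$, let
$$
R_n(t)=\frac{\partial}{\partial\varepsilon}\Big|_{\varepsilon=0}\,
\phi_{b'}\Big(\Phi_{ta}^{\,n}\big(\Phi_{ta+\varepsilon b}(s_0)\big)\Big).
$$
Then, for every $m\ge0$,
$$
\langle g_{b'},H_a^mg_b\rangle
=\frac{(-1)^m}{m!}\sum_{n=0}^m(-1)^n\binom{m+1}{n+1}R_n^{(m)}(0).\tag{3}
$$
In particular, $(m+1)$-equivalent models have the same value of $\langle g_{b'},H_a^mg_b\rangle$.

*Proof.* For a smooth function $\psi(t,s)$ near $(0,s_0)$, put
$$
(\Delta\psi)(t,s)=\psi(t,s)-\psi(t,\Phi_{ta}(s)).
$$
Since $\Phi_0$ is the identity, $\Delta\psi$ is $t$ times a smooth function. Also, $\Delta$ commutes with multiplication by $t$. Applying $\Delta^{m+1}$ to $\phi_{b'}$ therefore gives
$$
\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\phi_{b'}\big(\Phi_{ta}^{\,j}(s)\big)=t^{m+1}\psi_m(t,s)\tag{4}
$$
with $\psi_m$ smooth near $(0,s_0)$.

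By the implicit function theorem, there is a smooth $s(t,\varepsilon)$ with $s(t,0)=s_0$ and
$$
\Phi_{ta}(s(t,\varepsilon))=\Phi_{ta}(s_0)+\varepsilon g_b=\Phi_{ta+\varepsilon b}(s_0).
$$
It satisfies $\partial_\varepsilon s(t,0)=(I+tH_a)^{-1}g_b$. Substitute $s(t,\varepsilon)$ into (4) and differentiate at $\varepsilon=0$. The term $j=0$ gives a resolvent, and the term $j=n+1$ gives $R_n$. Thus
$$
\langle g_{b'},(I+tH_a)^{-1}g_b\rangle=\sum_{n=0}^m(-1)^n\binom{m+1}{n+1}R_n(t)+O(t^{m+1}).
$$
Comparing coefficients of $t^m$ proves (3). Each $R_n$ is determined by predictions after $n+1$ small pushes, so Proposition 3.1 gives the last assertion. ∎

### 3.5 Recovery of representation distances

Let $k\ge2$, fix a unit vector $a\in E$, and write $H=H_a$. For $D\ge0$, call
$$
v=\sum_{j=0}^DH^jg_{b_j}
$$
*admissible* if every $b_j$ is orthogonal to $a$ and $\|b_0\|=1$. Let $U_D$ be the infimum of $\|v\|^2$ over admissible vectors. Since
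$$
\|v\|^2=\sum_{i,j=0}^D\langle g_{b_i},H^{i+j}g_{b_j}\rangle,
$$
Proposition 3.3 shows that $U_D$ is determined by runs of at most $2D+1$ steps.

**Theorem 3.4 (Recovery).**

1. Every admissible $v$ satisfies $\|v\|^2\ge\|z\|^2$, with equality exactly when $Hv=0$.
2. If $D\ge\lfloor2p/(k-1)\rfloor$, some admissible $v$ has $Hv=0$. Hence $U_D=\|z\|^2$.
3. If $n$ is the largest odd integer with $n\le D+1$, then
$$
0\le U_D-\|z\|^2\le\frac{\|W_0\|^2\|H\|^2}{n^2}.
$$

*Proof.* For $b\perp a$, put $\bar g_b=H(ab^\top W_0,0)$. By (2), an admissible vector decomposes as
$$
v=(b_0z^\top,0)+\bar v,\qquad \bar v=\sum_{j=0}^DH^j\bar g_{b_j}\in\operatorname{range}H .
$$
Therefore $\|v\|^2=\|z\|^2+\|\bar v\|^2$ and $Hv=H\bar v$. Since $H$ is injective on its range, the first claim follows.

For the second claim, consider the linear map
$$
(b_0,\dots,b_D)\longmapsto\sum_jH^j\bar g_{b_j}.
$$
Its domain has dimension $(D+1)(k-1)>2p$, and its image lies in $\operatorname{range}H$. It therefore has a nonzero kernel element. Let $i$ be the least index with $b_i\ne0$ in that element. Cancelling $H^i$ on $\operatorname{range}H$ gives $\sum_{j\ge i}H^{j-i}\bar g_{b_j}=0$. Shifting indices and dividing by $\|b_i\|$ yields an admissible vector with $\bar v=0$.

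For the third claim, let $L=\|H\|$. The case $L=0$ follows from the first claim. Otherwise let $\chi_n$ be the Chebyshev polynomial of degree $n$. Since $n$ is odd, $\chi_n(0)=0$ and $\chi_n'(0)=\pm n$. With the appropriate sign,
$$
P(\lambda)=\pm\frac{L}{n\lambda}\,\chi_n(\lambda/L)
$$
is a polynomial of degree $n-1\le D$ with $P(0)=1$. It satisfies $|\lambda P(\lambda)|\le L/n$ on $[-L,L]$. For a unit vector $b\perp a$, the vector $v=P(H)g_b$ is admissible, and
$$
\|\bar v\|=\|HP(H)(ab^\top W_0,0)\|\le\frac Ln\|W_0\| .\qquad∎
$$

**Corollary 3.5 (Finite horizons).** Let $k\ge2$, and let two models be $T$-equivalent with $T\ge1$.

1. If both have at most $p$ encoder parameters and $T\ge2\lfloor2p/(k-1)\rfloor+1$, their Gram kernels are equal. With two more steps, the bound $p$ is needed for only one of them.
2. If both satisfy $\|W_0\|\le B$ and $\|H_a\|\le L$ for a given $\alpha$ and unit vector $a$, then
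$$
\big|\|z\|^2-\|\tilde z\|^2\big|\le\frac{16B^2L^2}{T^2}.
$$

*Proof.* With $D=\lfloor2p/(k-1)\rfloor$, the models share $U_D$, so $\|z\|=\|\tilde z\|$ for every $\alpha$. Taking $z=h(x)\pm h(x')$ and polarizing gives equality of Gram kernels.

If only the first model obeys the bound, choose its coefficients $b_j$ so that $Hv=0$. Both $\|v\|^2$ and $\|Hv\|^2$ are determined by $2D+3$ steps. The same coefficients therefore give $\tilde H\tilde v=0$ and $\|\tilde z\|=\|\tilde v\|=\|v\|=\|z\|$.

For the second claim, take $D=\lfloor(T-1)/2\rfloor$. Both squared norms lie in $[U_D-B^2L^2/n^2,\;U_D]$, and $T\le2D+2\le2n+2\le4n$. ∎

The observer thus needs no prior bound on model size. It suffices to increase $D$ until an admissible $v$ with $\|Hv\|^2=0$ appears.

### 3.6 The criterion and its consequences

**Theorem 3.6 (Training-fiber criterion).** Let $k\ge2$. Training-equivalent models have representations related by a linear isometry. A representation property is identifiable under training equivalence if and only if it depends only on the Gram kernel.

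*Proof.* The first statement and the "if" direction follow from Corollary 3.5. The "only if" direction follows from Proposition 3.1(3). ∎

Table 1 applies the criterion to the properties considered by Sevetlidis (2026), each of which can vary within a predictor fiber.

**Table 1.** What fine-tuning behavior determines when $k\ge2$.

| Property | Identified | Not identified |
|---|---|---|
| Minimality | The $\sigma$-algebra generated by $h$ | |
| Compression | Rank, covariance spectrum, effective rank | Nominal width, because of zero padding |
| Nuisance invariance | Independence and mutual information | |
| Transformation invariance | Every distance $\lVert h(gx)-h(x)\rVert$ | |
| Equivariance | Existence of a compatible linear action | Its matrices in the neuron basis |
| Semantic accessibility | Optimal linear or unrestricted probe risk | Alignment with individual neurons |

The set $\mathcal X$ was arbitrary, so it may be taken to be $\{x,x'\}$. Hence $G_h(x,x')$ is determined by training and testing on those two inputs alone. Smoothness is then needed only at these inputs and only near $\theta_0$. This covers ReLU encoders at any pair of inputs where no preactivation vanishes.

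## 4 Exact Witnesses

The proof of Theorem 3.6 used two orthogonal score directions, arbitrarily long runs, and discrete steps. This section shows that each is necessary.

### 4.1 Two classes

Let $k=1$ and identify $E$ with $\mathbb R$. In this case the augmentation $h^q$ can be hidden permanently.

**Proposition 4.1 (Training-preserving augmentation).** For every model and every $q:\mathcal X\to\mathbb R$, there are training-equivalent models with the original predictor and with representations $(h,q)$ and $(h,0)$.

*Proof.* Append the feature $\gamma q(x)$, with encoder parameter $\gamma$ and head weight $w$. The score becomes $Wh_\theta(x)+w\gamma q(x)$. Exchanging $w$ and $\gamma$ is an isometry of the state space that preserves predictors, so it commutes with every push. Start from $(w,\gamma)=(0,1)$ and from $(w,\gamma)=(1,0)$. ∎

The ambiguity is not confined to checkpoints with zero weights.

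**Proposition 4.2 (Homogeneous models).** Suppose that $k=1$ and $\langle s,\nabla_sf_s(x)\rangle=\nu f_s(x)$ for all $s$ and $x$, where $\nu>1$. Then the model is training-equivalent to one whose representation is $\nabla_sf_{s_0}(x)/\sqrt\nu$.

*Proof.* Differentiating the hypothesis gives $\nabla^2f_s(x)\,s=(\nu-1)\nabla f_s(x)$. Put $\rho=\sqrt{(\nu-1)/\nu}$ and define
$$
\tilde h_\vartheta(x)=\nu^{-1/2}\,\nabla_sf_s(x)\big|_{s=\vartheta/\rho}.
$$
At the state $(s/\sqrt\nu,\rho s)$, the new score is $f_s(x)$, and its gradient is
$$
\Big(\frac{\nabla f_s(x)}{\sqrt\nu},\;\frac{\nabla^2f_s(x)\,s}{\rho\nu}\Big)
=\Big(\frac{\nabla f_s(x)}{\sqrt\nu},\;\rho\,\nabla f_s(x)\Big).
$$
The linear map $s\mapsto(s/\sqrt\nu,\rho s)$ therefore preserves predictors and intertwines all pushes. ∎

The hypothesis holds for a bias-free ReLU network with $\nu\ge2$ layers, on a finite input set and away from its kinks. For such a binary classifier, fine-tuning behavior is equally consistent with its true Gram kernel and with its entire tangent kernel divided by $\nu$.

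### 4.2 Bounded horizons

For any number of classes, an encoder that could learn $q$ can imitate one that already contains $q$ for a prescribed number of steps.

**Theorem 4.3 (Delayed exposure).** Let $k,n\ge1$. For every model and every $q:\mathcal X\to\mathbb R$, there are two $2n$-equivalent models with the original predictor and with representations $(h,0_{kn},q)$ and $(h,0_{kn},0)$. Each has $kn$ additional encoder parameters.

*Proof.* Consider a measure
$$
\mu=\mu_0\delta_0+\sum_{i=1}^n\mu_i\delta_{\sigma_i^2},\qquad \mu_i\ge0,\quad\sigma_i>0 .
$$
Append the features $\sigma_iq(x)\gamma_i$, with encoder parameters $\gamma_i\in E$ and head blocks $V_i:E\to E$. Also append the fixed feature $\sqrt{\mu_0}\,q(x)$, with head column $w\in E$. Start from
$$
\gamma_i=0,\qquad V_i=\frac{\sqrt{\mu_i}}{\sigma_i}I,\qquad w=0 .
$$

Apply pushes $u_1,u_2,\dots$, and put $r_t=\sum_xq(x)u_t(x)$. The original parameters evolve independently of $\mu$. After $t$ pushes, the new ones are
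$$
w=\sqrt{\mu_0}\,(r_1+\dots+r_t),\qquad
(V_i,\gamma_i)=\frac{\sqrt{\mu_i}}{\sigma_i}\big(A_t(\sigma_i),\zeta_t(\sigma_i)\big),
$$
where $A_0=I$, $\zeta_0=0$, and
$$
A_t=A_{t-1}+\sigma r_t\zeta_{t-1}^\top,\qquad
\zeta_t=\zeta_{t-1}+\sigma A_{t-1}^\top r_t .
$$
By induction, $A_t$ is an even polynomial in $\sigma$ and $\zeta_t$ is an odd one, both of degree at most $t$. Also $A_t(0)=I$ and $\zeta_t'(0)=r_1+\dots+r_t$. Hence
$$
A_t(\sigma)\zeta_t(\sigma)=\sigma Q_t(\sigma^2),\qquad\deg Q_t\le t-1,\qquad Q_t(0)=r_1+\dots+r_t,
$$
where $Q_t$ does not depend on $\mu$. The appended features contribute
$$
q(x)\Big(\sum_i\sigma_iV_i\gamma_i+\sqrt{\mu_0}\,w\Big)=q(x)\int Q_t\,d\mu
$$
to the score. By Proposition 3.1, measures with equal moments through degree $2n-1$ give $2n$-equivalent models.

Fix $L>0$ and put $\lambda_j=L^2\sin^2(\pi j/4n)$ for $0\le j<4n$. Let
$$
\mu^{\rm even}=\sum_{j\text{ even}}\delta_{\lambda_j},\qquad
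\mu^{\rm odd}=\sum_{j\text{ odd}}\delta_{\lambda_j}.
$$
A polynomial of degree below $2n$ in $\sin^2(\omega/2)$ is a trigonometric polynomial of degree below $2n$ in $\omega$. Its sum over $2n$ equally spaced angles does not depend on their offset. The two measures therefore have the required equal moments.

Since $\lambda_j=\lambda_{4n-j}$, each measure has exactly $n$ positive support points. The mass at zero is $1$ for $\mu^{\rm even}$ and $0$ for $\mu^{\rm odd}$. These give the stated representations. ∎

**Corollary 4.4 (Optimal horizon and rate).** Let $k\ge2$.

1. Let $T^*(p,k)$ be the least $T$ such that $T$-equivalent models with at most $p$ encoder parameters always have equal Gram kernels. Then
$$
2\Big\lfloor\frac pk\Big\rfloor+1\;\le\;T^*(p,k)\;\le\;2\Big\lfloor\frac{2p}{k-1}\Big\rfloor+1 .
$$
2. Let $T\ge2$ be even and $B,L>0$. Among $T$-equivalent pairs with $\|W_0\|\le B$ and $\|H_a\|\le L$, the supremum of $\big|\|z\|^2-\|\tilde z\|^2\big|$ lies between $B^2L^2/(4T^2)$ and $16B^2L^2/T^2$.

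*Proof.* The upper bounds are Corollary 3.5. For the lower bounds, start from the frozen zero encoder with zero head, and take $q\equiv1$.

For the first claim, apply Theorem 4.3 with $n=\lfloor p/k\rfloor$. If $n=0$, ordinary augmentation shows that zero steps do not suffice.

For the second, take $n=T/2$ and let $\alpha$ be the indicator of one input. The Hessian of $\sigma_i\langle a,V_i\gamma_i\rangle$ has norm $\sigma_i$, so $\|H_a\|\le L$. For $1\le j\le2n$, one has $\sin(\pi j/4n)\ge j/T$. Thus, in either model,
$$
\|W_0\|^2=\sum_{i=1}^n\frac{\mu_i}{\sigma_i^2}\le\frac{2T^2}{L^2}\sum_{j\ge1}\frac1{j^2}<\frac{4T^2}{L^2}.
$$
Multiply both measures by $B^2L^2/(4T^2)$. The Hessians are unchanged, the heads now have norm at most $B$, and the two values of $\|z\|^2$ are $B^2L^2/(4T^2)$ and $0$. ∎

### 4.3 Gradient flow

Theorem 3.6 holds at every positive learning rate. It fails in the continuous-time limit, and the failure affects every model.

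The proof uses two standard facts. Every smooth Riemannian manifold, compact or not, has a smooth isometric embedding into some Euclidean space (Nash, 1956; Gromov and Rokhlin, 1970). Every embedded submanifold of Euclidean space has an open neighborhood with a smooth retraction along its normal spaces (Lee, 2013, Chapter 6).

**Theorem 4.5 (Minimal twin under gradient flow).** Let $k\ge1$. For every model and every $\lambda>\|W_0\|$, there is a flow-equivalent model of width $k$ whose representation is $f_{s_0}/\lambda$. Its flow exists for as long as the original flow does.

*Proof.* Identify $E$ with $\mathbb R^k$. The new model will have a square head $Z$, and its encoder will track both $Z$ and the original state.

*Step 1: an auxiliary manifold.* Let $N$ be the connected component of $(W_0,\theta_0,\lambda I)$ in the open set
$$
\{(W,\theta,Z):\theta\in\Theta,\ Z\in\mathbb R^{k\times k},\ ZZ^\top-WW^\top\succ0\}.
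$$
On $N$, the matrix $Z$ is invertible, and $C=Z^{-1}W$ has operator norm $c<1$. Put $\bar h(x)=Ch_\theta(x)$, so that $Z\bar h(x)=f_s(x)$. Using Frobenius norms, define
$$
\xi=dZ-dW\,C^\top,\qquad\kappa=1+\operatorname{tr}\big[(I-CC^\top)^{-1}\big],
$$
$$
\mathsf g=\|dW\|^2+\|d\theta\|^2-\|dZ\|^2+\kappa\|\xi\|^2 .
$$
Since $\|dZ\|\le c\|dW\|+\|\xi\|$,
$$
\mathsf g\ge\|d\theta\|^2+(1-c^2)\|dW\|^2-2c\|dW\|\|\xi\|+(\kappa-1)\|\xi\|^2 .
$$
The right side is positive for every nonzero tangent vector, because $(1-c^2)(\kappa-1)\ge1>c^2$. Thus $\mathsf g$ is a smooth Riemannian metric.

For $x\in\mathcal X$ and $r\in E$, consider the vector field
$$
Y_{x,r}=\big(r\,h_\theta(x)^\top,\ \nabla_\theta\langle r,f_s(x)\rangle,\ r\,\bar h(x)^\top\big).
$$
Its first two components form $\nabla_s\langle r,f_s(x)\rangle$, and $\xi(Y_{x,r})=0$. Therefore
$$
\mathsf g(Y_{x,r},\cdot)=d\langle r,f_s(x)\rangle-\langle r,dZ\,\bar h(x)\rangle=\langle Z^\top r,d\bar h(x)\rangle .\tag{5}
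$$

*Step 2: the new encoder.* Let $\iota$ embed $(N,\mathsf g)$ isometrically in a Euclidean space. Let $\tilde\Theta$ be a tubular neighborhood of $\iota(N)$, and let $\pi:\tilde\Theta\to N$ be the normal retraction followed by $\iota^{-1}$. For every smooth $\psi$ on $N$,
$$
\nabla(\psi\circ\pi)=D\iota(\operatorname{grad}_{\mathsf g}\psi)\quad\text{along }\iota(N).\tag{6}
$$
Define $\tilde h_\vartheta(x)$ to be $\bar h(x)$ evaluated at $\pi(\vartheta)$, and put
$$
\Lambda(W,\theta,Z)=\big(Z,\iota(W,\theta,Z)\big).
$$
At the state $\Lambda(W,\theta,Z)$, the new model has predictor $\tilde f=f_s$. By (5) and (6), the gradient of $\langle r,\tilde f(x)\rangle$ at that state is
$$
\big(r\,\bar h(x)^\top,\ D\iota\,Y_{x,r}\big)=D\Lambda\,Y_{x,r}.\tag{7}
$$
Take $\Lambda(W_0,\theta_0,\lambda I)$ as the checkpoint. Its representation is $f_{s_0}/\lambda$.

*Step 3: comparison of flows.* Let $s(t)$, for $0\le t\le\tau$, be a flow of the original model, with pushes $u_t$ given by (1). Solve
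$$
\dot Z=\sum_xu_t(x)f_{s(t)}(x)^\top Z^{-\top},\qquad Z(0)=\lambda I .
$$
Both $\dot ZZ^\top$ and $\dot WW^\top$ equal $\sum_xu_t(x)f_{s(t)}(x)^\top$. Hence $ZZ^\top-WW^\top$ keeps the value $\lambda^2I-W_0W_0^\top\succ0$. It follows that $Z$ and $Z^{-1}$ stay bounded, so the solution exists on $[0,\tau]$.

The curve $(s(t),Z(t))$ lies in $N$ and has velocity $\sum_xY_{x,u_t(x)}$. Its image under $\Lambda$ has predictor $f_{s(t)}$, so the batch schedule induces the same pushes there. By (7), this image solves the gradient flow of the new model. Uniqueness of solutions completes the proof. ∎

**Example 2.** The scalar model $f=w$, started at $w=0$, has representation $1$. The model $f=Z\tanh\vartheta$, started at $(Z,\vartheta)=(1,0)$, has representation $0$. Gradient flow preserves $Z=\cosh\vartheta$. On this curve the second model has tangent kernel $\tanh^2\vartheta+\operatorname{sech}^2\vartheta=1$, as does the first. The two models are flow-equivalent.

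### 4.4 The resulting dichotomy

**Corollary 4.6.** Every identifiable representation property is constant in each of the following settings:

1. training equivalence with $k=1$;
2. $T$-equivalence for a fixed $T$, with any $k$;
3. flow equivalence, with any $k$.

*Proof.* By Proposition 3.1(3), an identifiable property depends only on the Gram kernel. In particular, it ignores zero coordinates.

In the first two settings, Proposition 4.1 and Theorem 4.3 then give $\mathcal P((h,q))=\mathcal P(h)$ for all $h$ and scalar $q$. Removing coordinates one at a time from $(0,h)$ gives $\mathcal P(h)=\mathcal P(0)$.

In the third setting, apply Theorem 4.5 to the frozen encoder $h$ with zero head. Again $\mathcal P(h)=\mathcal P(0)$. ∎

## 5 Discussion and Limitations

The positive results concern the input to a trainable linear head. Some such convention is needed: with arbitrary nonlinear heads, one network can be cut at different layers without changing its behavior. A head bias is included by appending a constant coordinate, which adds $1$ to the Gram kernel. A separate head learning rate $\eta_1$ and a fixed positive definite encoder preconditioner can be absorbed by a linear change of parameters. This replaces $h$ by $\sqrt{\eta_1/\eta}\,h$, so unknown rates cost only a global scale. Adaptive optimizers, weight decay, and heads tied to encoder weights are not covered.

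The observer chooses batches, restarts from the checkpoint, and reads exact scores. The bounds count steps per run. Formula (3) involves high derivatives, and no claim is made about its conditioning under measurement noise. The rate $T^{-2}$ describes the ambiguity that remains with exact observations.

The negative results range over all smooth encoders. Those of Proposition 4.1 and Theorem 4.3 add only linear gates, whereas the encoder of Theorem 4.5 need not resemble a standard architecture. Restricting the architecture may restore identifiability in these settings. The positive results remain valid under every such restriction.

## 6 Conclusion

With three or more classes, appended information cannot stay hidden from all fine-tuning runs. Predictions after gradient descent determine the Gram kernel of the representation for any smooth encoder, using runs whose optimal length is of order $1+p/k$. Invariance, nuisance information, minimality, and probe accessibility are therefore determined by supervised behavior once that behavior includes learning. With two classes, a fixed horizon, or gradient flow, no nonconstant representation property is identifiable over the same class of models.
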